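# Finite Length by Level Matching: A Convergence Proof for COMPOT without the Kurdyka–Łojasiewicz Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

COMPOT compresses a weight matrix by alternating hard thresholding with orthogonal Procrustes updates. Its main theorem states that, under a non-degeneracy assumption, the iterates have finite length and converge to a critical point. The existing proof imports the nonsmooth Kurdyka–Łojasiewicz (KL) inequality and an abstract convergence theorem built on it. We prove the same statement using neither. Each iterate is replaced by a canonical point with the same objective value and no larger residual. Counting roots of polynomials in one variable shows that these points form a path of finite length, and the Pythagorean theorem transfers the bound to the iterates. Apart from linear algebra and compactness, the only result we cite is the Tarski–Seidenberg theorem. The argument takes no derivatives and uses no form of the Łojasiewicz inequality.

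## 1 Introduction

Orthogonal dictionary learning is attractive for model compression because both block updates have closed forms. Makhov et al. [1] build COMPOT on this fact. They prove that its iterates converge with finite length when the selected support eventually stays fixed and the Procrustes matrices keep uniformly full rank [1, Theorem A.8].

Their proof verifies a sufficient-descent inequality and a bound on the limiting subdifferential. It then invokes the KL property of semi-algebraic functions and a general convergence theorem. However, descent only makes the *squared* steps summable. The passage to summable steps, which is the substance of the theorem, takes place inside the two imported results.

In this work, we make that passage directly. **First**, at each objective level we select a point of smallest residual, and a root count shows that the selected points have finite length. **Second**, we estimate each decrease of the objective twice: from below along the iterates, and from above along the selected points. This gives

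$$\rho_t\le \tfrac12\rho_{t+1}+2\delta_t ,$$

where $\rho_t$ is the step of the sparse codes and $\delta_t$ is the corresponding step of the selected points. Summing proves finite length of the codes. **Third**, the dictionary is a Lipschitz function of the codes, so it needs no separate descent analysis.

Overall, the theorem follows from two short lemmas and this recursion, all proved in Appendix A.

## 2 Related Work

### 2.1 Orthogonal Dictionary Learning

The dictionary update is Schönemann's Procrustes solution [2], whose stability under perturbation is classical [3]. For a closely related tight-frame scheme, Bao, Ji and Shen [4] obtain subsequential convergence, and full convergence after adding proximal terms. MORS [5], a successor of COMPOT, establishes convergence of objective values and block optimality of fixed points. We know of no proof of [1, Theorem A.8] other than the original.

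### 2.2 KL-based Convergence Analysis

The proof in [1] follows the framework of Attouch, Bolte and Svaiter [6]. The KL property it needs is a substantial theorem, whose proof uses stratification and Kurdyka's inequality [7, 8]. Analyses of related polar iterations also rest on Łojasiewicz-type inequalities [9, 10]. Once the support is fixed, one could restrict to a smooth manifold and use the classical Łojasiewicz inequality, in the manner of [11]. That shortcut still imports the inequality responsible for finite length.

### 2.3 Talwegs and Length Bounds

A curve through the points of smallest slope on each level set is called a *talweg*. The idea of using its finite length is Kurdyka's [8]. D'Acunto and Kurdyka [12] bound gradient trajectories by talwegs, whose length they estimate by counting intersections with hyperplanes. Bolte et al. [13] characterize the KL inequality through talwegs, and Daniilidis and Drusvyatskiy [14] use them to bound orbits of sweeping processes.

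Our selection and crossing count are elementary forms of these ideas. Those works differentiate along the talweg and integrate the reciprocal of the slope. Our contribution is to replace that analysis with a finite-difference comparison that applies directly to the iterates.

## 3 Method

### 3.1 Problem Setup

Let $W\in\mathbb R^{m\times n}$ be the whitened weight matrix, written $\widetilde{\mathbf W}$ in [1], and let $1\le s\le k\le m$. Matrix norms and inner products are Frobenius. Define

$$\mathrm{St}=\{D\in\mathbb R^{m\times k}:D^\top D=I_k\},$$

$$\mathcal S_s=\{S\in\mathbb R^{k\times n}:\text{each column has at most } s \text{ nonzero entries}\}.$$

Put $\Phi(D,S)=\frac12\|W-DS\|^2$. Let $\Psi$ equal $\Phi$ on $\mathrm{St}\times\mathcal S_s$ and $+\infty$ elsewhere. From any feasible $(D_0,S_0)$, COMPOT iterates

$$S_{t+1}=\mathcal H_s(D_t^\top W),\qquad D_{t+1}=PQ^\top,\quad\text{where } WS_{t+1}^\top=P\Lambda Q^\top \text{ is a thin SVD}.$$

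Here $\mathcal H_s$ keeps $s$ entries of largest magnitude in each column and sets the others to zero, with ties broken arbitrarily.

### 3.2 Preliminaries

**Critical points.** A feasible point $z^\star$ is *critical* if $0\in\partial\Psi(z^\star)$, where $\partial$ is the limiting subdifferential. By the definition of $\partial$ [15, Definition 8.3], this holds whenever

$$\Psi(z)\ge\Psi(z^\star)-o(\|z-z^\star\|)\qquad\text{as } z\to z^\star .$$

**The cited theorem.** A subset of $\mathbb R^d$ is *semi-algebraic* if membership in it is determined by the signs of finitely many real polynomials.

> **Tarski–Seidenberg** [16, Proposition 2.2.4]. A subset of $\mathbb R^d$ is semi-algebraic if it is defined by a finite formula built from real polynomial equations and inequalities, logical connectives, and quantifiers over real variables.

### 3.3 Level Matching

**Why replace the iterates?** An infinite orbit need not have a finite algebraic description. The rule "take the point of smallest residual at level $r$" does have one. As $r$ decreases, each coordinate of the selected point can therefore cross any given height only a bounded number of times, which forces finite length (Lemma A.2).

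**Why does this control the algorithm?** A code step of size $\rho_t$ lowers the objective by at least $\rho_t^2/2$. The selected points must lose exactly as much objective value as the iterates. Their residuals are no larger, so they cannot lose it without moving a comparable distance in total (Proposition A.4).

Theorem A.5 then gives the full statement of [1, Theorem A.8]. Table 1 compares the two proofs.

*Table 1: Ingredients of the two proofs.*

| Ingredient | Proof in [1] | This proof |
|---|---|---|
| Imported theory | Nonsmooth KL property and abstract KL convergence theorem | Tarski–Seidenberg |
| Sufficient descent | Both blocks | Codes only |
| Subdifferential bound along the iterates | Via normal cones | None |
| Role of the rank condition | Needed before the KL argument can start | Used once, to pass from codes to dictionaries |

## 4 Limitations and Conclusions

We proved the COMPOT convergence theorem by comparing the iterates with one explicitly defined path. The theorem remains conditional, as it is in [1]: we do not show that the support must stabilize or that the rank condition must hold. The argument gives no convergence rate, and the constant produced by Tarski–Seidenberg may be very large.

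## A Appendix

### A.1 Analytical Properties of the Updates

For $D\in\mathrm{St}$ and any $S\in\mathbb R^{k\times n}$, expanding the square gives

$$2\Phi(D,S)=\|W\|^2+\|S\|^2-2\langle D,WS^\top\rangle=\|W\|^2-\|D^\top W\|^2+\|S-D^\top W\|^2. \tag{1}$$

The next facts are standard [1–3], and we include their proofs.

**Lemma A.1 (block updates).**

(a) For $D\in\mathrm{St}$, the matrix $\mathcal H_s(D^\top W)$ minimizes $\Phi(D,\cdot)$ over $\mathcal S_s$.

(b) The Procrustes update $D$ computed from $S$ minimizes $\Phi(\cdot,S)$ over $\mathrm{St}$.

(c) Let $D,D'$ be the Procrustes updates computed from $S,S'$. If $\sigma_{\min}(WS^\top)$ and $\sigma_{\min}(WS'^\top)$ are at least $\mu>0$, then $\|D-D'\|\le\mu^{-1}\|W\|\,\|S-S'\|$.

**Proof.** By (1), part (a) asks for a point of $\mathcal S_s$ nearest to $D^\top W$. Keeping the largest entries of each column gives one.

Write $WS^\top=P\Lambda Q^\top=DH$, where $H=Q\Lambda Q^\top$. For $E\in\mathrm{St}$, the relations $D^\top D=E^\top E=I_k$ give

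$$\langle D-E,WS^\top\rangle=\tfrac12\operatorname{tr}\big((D-E)H(D-E)^\top\big)\ge\tfrac12\sigma_{\min}(WS^\top)\|D-E\|^2 .$$

By (1), the left side equals $\Phi(E,S)-\Phi(D,S)$, which proves (b). For (c), take $E=D'$ and add the same inequality with the two pairs exchanged:

$$\mu\|D-D'\|^2\le\langle D-D',W(S-S')^\top\rangle\le\|D-D'\|\,\|W\|\,\|S-S'\|.\qquad\square$$

### A.2 Convergence Analysis

**Lemma A.2 (level matching).** Let $K\subset\mathbb R^d$ be compact and semi-algebraic, and let $f,h$ be polynomials. Suppose $x_t\in K$ and $f(x_t)$ is nonincreasing. Then there are points $y_t\in K$ with

$$f(y_t)=f(x_t),\qquad h(y_t)\le h(x_t),\qquad \sum_t\|y_{t+1}-y_t\|<\infty .$$

**Proof.** For $r\in f(K)$, let $\gamma(r)$ be the point $x$ of the compact set $K\cap\{f=r\}$ at which $(h(x),x)$ is lexicographically smallest. It is found by minimizing $h$ and then each coordinate in turn. Put $r_t=f(x_t)$ and $y_t=\gamma(r_t)$. The first two properties hold by construction.

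Let $u$ be a coordinate of $\gamma$, and choose $R$ with $|u|\le R$. The relation $x=\gamma(r)$ says

$$x\in K,\quad f(x)=r,\quad\text{and}\quad \forall x'\in K:\ f(x')=r\ \Rightarrow\ (h(x),x)\le_{\rm lex}(h(x'),x').$$

By Tarski–Seidenberg, membership in the planar set

$$A=\{(r,a): r\in f(K),\ u(r)>a\}$$

is therefore determined by the signs of finitely many polynomials $p_i(r,a)$. Let $N$ be the sum of their degrees.

Fix $a$. Those $p_i(\cdot,a)$ that are not identically zero have at most $N$ roots in total. These roots divide the line into at most $2N+1$ points and open intervals, and $\mathbf 1_A(\cdot,a)$ is constant on each piece. The monotone sequence $r_t$ changes piece at most $2N$ times, so

$$\sum_t\big|\mathbf 1_A(r_{t+1},a)-\mathbf 1_A(r_t,a)\big|\le 2N .$$

The integral of the $t$-th term over $a\in[-R,R]$ is $|u(r_{t+1})-u(r_t)|$. Hence

$$\sum_t|u(r_{t+1})-u(r_t)|\le4NR. \tag{2}$$

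Summing over the $d$ coordinates proves the third property. $\square$

We now state the hypothesis of [1, Assumption A.4].

**Assumption A.3 (non-degeneracy).** There are $T_0$ and $\mu>0$ such that, for every $t\ge T_0$:

1. $\mathcal H_s(D_t^\top W)$ selects the same set $\Omega$ of positions;
2. $\sigma_{\min}(WS_{t+1}^\top)\ge\mu$.

**Proposition A.4 (finite length of the codes).** If part 1 of Assumption A.3 holds, then $\sum_t\|S_{t+1}-S_t\|<\infty$.

**Proof.** Let $L$ be the space of matrices supported in $\Omega$, and let $\Pi$ be the orthogonal projection onto $L$. Define the residual

$$\rho(D,S)=\|S-\Pi(D^\top W)\| .$$

By (1) and the Pythagorean theorem,

$$2\Phi(D,S)-2\Phi(D,S')=\rho(D,S)^2-\rho(D,S')^2\qquad(D\in\mathrm{St},\ S,S'\in L). \tag{3}$$

Consider the pairs whose dictionary is optimal for their code:

$$K=\{(D,S)\in\mathrm{St}\times L:\ \|S\|\le\|W\|,\ \ \Phi(D,S)\le\Phi(E,S)\text{ for all }E\in\mathrm{St}\}.$$

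This set is closed and bounded, and it is semi-algebraic by Tarski–Seidenberg.

From now on let $t>T_0$. Both $S_t=\Pi(D_{t-1}^\top W)$ and $S_{t+1}=\Pi(D_t^\top W)$ lie in $L$ and have norm at most $\|W\|$. By Lemma A.1(b), $(D_t,S_t)\in K$. Write

$$\phi_t=\Phi(D_t,S_t),\qquad \rho_t=\rho(D_t,S_t)=\|S_t-S_{t+1}\|\le2\|W\| .$$

*Lower bound on the decrease.* We have $\phi_{t+1}\le\Phi(D_t,S_{t+1})$ and $\rho(D_t,S_{t+1})=0$. So (3) gives

$$2(\phi_t-\phi_{t+1})\ge\rho_t^2. \tag{4}$$

*Upper bound on the decrease.* By (4), $\phi_t$ is nonincreasing. Apply Lemma A.2 to the polynomials $f=\Phi$ and $h=\rho^2$. It gives pairs $(E_t,Y_t)\in K$ with

$$\Phi(E_t,Y_t)=\phi_t,\qquad \rho(E_t,Y_t)\le\rho_t,$$

for which the steps $\delta_t=\|Y_t-Y_{t+1}\|$ are summable.

Put $b=\rho(E_{t+1},Y_{t+1})$, so that $b\le\rho_{t+1}$. The triangle inequality gives $\rho(E_{t+1},Y_t)\le b+\delta_t$. Since $E_t$ is optimal for $Y_t$, we also have $\phi_t\le\Phi(E_{t+1},Y_t)$. Hence, by (3),

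$$\begin{aligned}
2(\phi_t-\phi_{t+1})&\le 2\Phi(E_{t+1},Y_t)-2\Phi(E_{t+1},Y_{t+1})\\
&\le(b+\delta_t)^2-b^2\\
&\le2\rho_{t+1}\delta_t+\delta_t^2\ \le\ \big(\tfrac12\rho_{t+1}+2\delta_t\big)^2 .
\end{aligned}\tag{5}$$

*Summation.* Together, (4) and (5) give $\rho_t\le\frac12\rho_{t+1}+2\delta_t$. Summing over $T_0<t\le J$ and rearranging,

$$\sum_{T_0<t\le J}\rho_t\ \le\ \rho_{J+1}+4\sum_{T_0<t\le J}\delta_t\ \le\ 2\|W\|+4\sum_{t>T_0}\delta_t. \tag{6}$$

The right side is finite and does not depend on $J$. $\square$

**Theorem A.5 (convergence of the iterates; Theorem A.8 of [1]).** Under Assumption A.3,

$$\sum_{t\ge T_0}\big(\|D_{t+1}-D_t\|+\|S_{t+1}-S_t\|\big)<\infty .$$

The iterates converge to a critical point $(D^\star,S^\star)$ of $\Psi$, and $\Phi(D_t,S_t)\to\Phi(D^\star,S^\star)$.

**Proof.** By Lemma A.1(c), $\|D_{t+1}-D_t\|\le\mu^{-1}\|W\|\,\|S_{t+1}-S_t\|$ for $t>T_0$. Proposition A.4 therefore gives finite length. The iterates converge to a point $(D^\star,S^\star)$ of the closed set $\mathrm{St}\times\mathcal S_s$, and by continuity the objective values converge to $\Phi^\star=\Phi(D^\star,S^\star)$.

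Fix any feasible $(D,S)$. Lemma A.1(a,b) gives $\Phi(D_t,S)\ge\Phi(D_t,S_{t+1})$ and $\Phi(D,S_t)\ge\Phi(D_t,S_t)$. In the limit, $\Phi(D^\star,S)\ge\Phi^\star$ and $\Phi(D,S^\star)\ge\Phi^\star$. The first expression in (1) now yields

$$\begin{aligned}
\Phi(D,S)&=\Phi(D^\star,S)+\Phi(D,S^\star)-\Phi^\star-\langle D-D^\star,W(S-S^\star)^\top\rangle\\
&\ge\Phi^\star-\|W\|\,\|D-D^\star\|\,\|S-S^\star\| .
\end{aligned}$$

The error term is of second order, and $\Psi=+\infty$ off the feasible set. Thus $0\in\partial\Psi(D^\star,S^\star)$. $\square$

**Discussion.** The proof gives two further facts. Proposition A.4 does not use the rank condition, so a fixed support alone makes the codes converge with finite length.

That length is also uniformly bounded. Treat the entries of $W$ as additional free variables in the formula defining $A$. The number $N$ then depends only on $m,n,k$, on $\Omega$ and on the chosen coordinate, and the last two have finitely many possible values. Applying (2) with $R=\|W\|$ to the $kn$ coordinates of $Y_t$ and substituting in (6) gives

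$$\sum_{t>T_0}\|S_{t+1}-S_t\|\le C(m,n,k)\,\|W\|,$$

with a constant independent of $W$ and of the initialization.
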